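# Tight Simulation Complexity of Equilibrium Search for General-Sum Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based tree search can plan in a fixed stochastic environment with a budget that is independent of the number of states. It is also widely used against other agents who hold private information. This paper determines when such a guarantee is possible in general-sum games. For fixed numbers of players, actions and rounds, playing an $\epsilon$-Nash equilibrium takes $\exp(\Theta(I/\epsilon))$ simulator calls, where $I$ is the total correlation of the players' observations. The upper bound holds for games of any size. Without a bound on $I$, search must inspect almost the whole game. For every $\delta>0$, some constant accuracy requires $n^{1-\delta}$ calls in games with $n$ information sets, even with two players who each make one binary choice. A precomputed blueprint of $S$ bits reduces this lower bound by at most a factor of $S+1$.

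## 1 Introduction

Monte Carlo Tree Search (MCTS) (Kocsis and Szepesvári 2006) chooses a move after examining a tiny part of a problem. For a single agent, theory supports this. Sparse sampling is near-optimal with a budget independent of the number of states (Kearns, Mansour, and Ng 2002). UCB with a polynomial bonus concentrates around the optimal value under deterministic transitions (Shah, Xie, and Xu 2020) and under fixed random transitions (Cömer et al. 2025).

Suppose instead that two traders, each with a private signal, both choose their orders by search. The environment of each is now produced by the search of the other. Would either gain by deviating? How many simulations rule that out?

Cömer et al. motivate their analysis with such domains, including poker, finance and autonomous driving. They also point to the missing theory for Perfect Information Monte Carlo (PIMC) (Ginsberg 2001) and Information Set MCTS (ISMCTS) (Cowling, Powley, and Whitehouse 2012). Fixed transition probabilities, however, only describe fixed opponents. When everyone searches, the natural guarantee is an approximate Nash equilibrium.

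We determine the cost of this guarantee over all search procedures. It is governed by how much the players' observations reveal about each other. If that amount is bounded, a variant of sparse sampling works in games of any size. If it is not, no procedure does much better than reading the whole game.

We first fix the model and state the results. A proof sketch, practical implications and related work follow. The appendix contains the full proofs.

## 2 Preliminaries

### Games with Imperfect Information

There are $k$ players and $H$ rounds. In each round, chance draws one signal per player from a finitely supported joint distribution, which may depend on all earlier signals and actions. Each player sees only its own signal and picks an action in $[K]$. Observed moves are part of the signals, hidden states are averaged out, and turn-taking is modeled by moves without effect.

The *view* $v_i$ of player $i$ lists its $H$ signals and actions. An *information set* is a prefix of a view that ends in a signal. The payoffs $u_i(v)\in[0,1]$ depend on $v=(v_1,\dots,v_k)$.

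### Regret and Equilibrium

A strategy $\pi_i$ assigns an action distribution to each information set. We write $\pi_i(v_i)$ for the product of its action probabilities along $v_i$, and $U_i(\pi)$ for the expected payoff. The *regret* of player $i$ is $\max_{\pi_i'}U_i(\pi_i',\pi_{-i})-U_i(\pi)$. A profile is an *$\epsilon$-equilibrium* if all regrets are at most $\epsilon$. Regret averages over signals, so arbitrary mistakes are allowed on a set of signals of small probability.

### Total Correlation

Let $p$ be the law of $v$ under uniformly random play, with marginals $p_i$. The *total correlation* of the game is
$$\mathbb E_p\log L(v),\qquad L(v)=\frac{p(v)}{\prod_i p_i(v_i)}.$$
For two players, it is the mutual information of their views.

## 3 Theoretical Analysis

**Equilibrium Search Problem:** A game comes with a simulator that answers three kinds of calls.

- *Simulate* samples the next signals after a given joint history.
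- *Determinize* samples a joint history conditional on a given information set, under uniformly random play.
- *Evaluate* returns $p(v)$ and all $p_i(v_i)$ and $u_i(v)$ for a given $v$.

A search procedure is run separately by each player. At each information set that the player reaches, it makes calls and returns an action. Its *budget* $T$ bounds a player's calls in one play, including any preparation. Computation is free.

**Assumptions:** Players must be able to agree on one of several equilibria. We therefore give them an unlimited shared random seed in addition to private coins. The caller supplies the simulator's random bits, so players can draw identical samples. Where stated, they also share a *blueprint* of $S$ bits, which is an arbitrary function of the game and the seed.

Fixing the seed fixes a strategy profile. A procedure is *$\epsilon$-sound* on a game if this profile is an $\epsilon$-equilibrium with probability at least $2/3$.

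**Theorem 1.** *Fix $k\ge2$, $K\ge2$ and $H\ge1$. There are $c,C,\epsilon_0>0$ such that the following holds for all $I\ge1$ and $0<\epsilon\le\epsilon_0$, for procedures without a blueprint.*

1. *(Sufficiency): Some procedure with budget $\exp(CI/\epsilon)$ is $\epsilon$-sound on all games with total correlation at most $I$.*
2. *(Necessity): Every procedure that is $\epsilon$-sound on all these games has budget at least $\exp(cI/\epsilon)$.*

Necessity follows from a statement about game size.

**Theorem 2.** *For every $\delta>0$ there is an $\epsilon>0$ such that the following holds for all large $n$. Suppose a procedure with budget $T$ and an $S$-bit blueprint is $\epsilon$-sound on all two-player, two-action, one-round games with at most $n$ information sets. Then*
$$(S+1)(T+1)\ge n^{1-\delta}.$$

The exponent is optimal. By Hoeffding's inequality, $O(n/\epsilon^2)$ shared samples estimate the payoffs of all $2^n$ pure profiles, and the players can then solve the estimated game.

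The construction also has an infinite version.

**Corollary 3.** *There are an $\epsilon>0$ and a two-player, two-action, one-round game with standard Borel signal spaces that has no $\epsilon$-equilibrium in measurable strategies.*

## 4 Proof Sketch of Theorem 1

**Key Idea:** When correlation is bounded, a small sample of opponents' views summarizes their behavior. When it is unbounded, equilibrium conditions can force the players to know the result of a long computation.

**Step 1: Decoupling.** Reweighting by $L$ gives each player its own tree with fixed transition probabilities. We truncate $L$, enumerate the opponents' possible behaviors on a small sample, and test the resulting profiles by sparse sampling.

**Step 2: Programs as Games.** A fixed sequence of averages and pointwise operations can be encoded in a two-action game whose approximate equilibria are its approximate fixed points.

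**Step 3: A Chain of Keys.** We hide random keys $\sigma_2,\dots,\sigma_\ell$. Hints in the simulator turn an approximate copy of one key into the adjacent keys, but the number of hints required grows geometrically along the chain.

**Step 4: Forcing the Last Key.** We build a program whose approximate fixed points all contain $\sigma_\ell$. The tolerated error does not shrink with $\ell$, because all keys use the same two registers.

**Conclusion:** An equilibrium reveals the last key, which a small search cannot predict. Playing this game with probability proportional to $\epsilon$ gives the exponent $I/\epsilon$.

## 5 Practical Implications

If $L\le G$ everywhere, our procedure needs only $O((G/\epsilon)^{4H+16})$ calls for fixed $k,K,H$. This covers multiplayer games with public moves and independent private signals, however many values the signals take.

In general, no choice of exploration bonus, backup rule or determinization scheme gives PIMC or ISMCTS a size-independent equilibrium guarantee. Theorem 2 also covers search guided by a trained network, whose weights form a blueprint. It extends to three-player constant-sum games, by adding a passive player who receives the remaining payoff.

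## 6 Related Work

Lim, Tomlin, and Sunberg (2020) extend sparse sampling to partially observed single-agent problems with bounded likelihood ratios. For two-player zero-sum games, Lisý, Lanctot, and Bowling (2015) give a convergent online search, and Zhang and Sandholm (2021) study search restricted to low-order knowledge. Our upper bound combines sparse sampling with the exhaustive sampling of Goldreich, Goldwasser, and Ron (1998). It is a quantitative counterpart of the existence theorem of Milgrom and Weber (1985), which assumes that the density $L$ exists.

Earlier query lower bounds for equilibria let the number of players or actions grow (Babichenko 2016; Rubinstein 2016). Rubinstein (2018) proves PPAD-hardness for two-player Bayesian games when *every* type must nearly best respond. Theorem 2 is unconditional, has two players and two actions, and allows a constant fraction of types to err. We know of no earlier bound with these features.

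Several ingredients are borrowed. Hiding a fixed point at the end of a path is due to Hirsch, Papadimitriou, and Vavasis (1989), and Rubinstein (2016) combined it with locally decodable encodings. Simulating gates by players follows Daskalakis, Goldberg, and Papadimitriou (2009). We use the self-correction of Blum, Luby, and Rubinfeld (1993) and the dictatorship test of Kalai (2002). Sparse parity equations hide information as in Bogdanov, Obata, and Trevisan (2002). What we add is the chain of keys, which makes the path decodable by a program of constant length in a game of nearly linear size.

Simon and Tomkowicz (2018) give a three-player example of the kind in Corollary 3. Hellman (2014) gives a two-player example for the more demanding equilibrium notion that constrains each type.

## 7 Discussion and Conclusion

The cost of equilibrium search in general-sum games is exponential in the correlation of the players' information, and game size plays no further role.

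The results have limits. The upper bound counts calls rather than running time, and it uses likelihood evaluations, which some simulators lack. The hard games are artificial, and their $\epsilon$ is a small constant. The lower bound does not address two-player zero-sum games or correlated equilibria. The largest accuracy parameter at which size-independent search fails remains open.

## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $k,K,H$ | numbers of players, actions and rounds |
| $I,n$ | bounds on total correlation and on information sets |
| $T,S$ | budget and blueprint length |
| $m,\tau$ | sample size and temperature in the upper bound |
| $\sigma_j,N,\ell$ | the $j$-th key, the key length and the last index |
| $c_j=(\chi_j,\sigma_j)$ | the $j$-th codeword, consisting of a clock and a key |
| $w(e)$ | the hidden label of hint $e$ |
| $\rho,\eta$ | decoding radius and decoding error |
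| $\operatorname{clip}(t)$ | $\max(-1,\min(1,t))$ |
| $[t]_a^b$ | $0$ for $t\le a$, $1$ for $t\ge b$, linear in between |

## Appendix B: Proofs

### B.1 Sufficiency

In this subsection, $C$ denotes constants that depend only on $k,K,H$.

**Decoupling.** Set $G=\exp(4K^{kH}(I+1)/\epsilon)$ and $\tilde u_i=u_i\min(L,G)/G\in[0,1]$. Define
$$\tilde U_i(\pi)=\mathbb E_{v\sim\otimes_jp_j}\Big[\tilde u_i(v)\prod_jK^H\pi_j(v_j)\Big].$$
With $Lu_i$ in place of $\tilde u_i$, this expression is exactly $U_i(\pi)$. Moreover,
$$\mathbb E_p\max(\log L,0)\le I+\mathbb E_p(1/L)\le I+1.$$
Markov's inequality gives $|U_i-G\tilde U_i|\le K^{kH}p(L>G)\le\epsilon/4$. It therefore suffices to make $\operatorname{Reg}(\pi)$, the sum of the regrets under $\tilde U$, at most $\epsilon/(2G)$.

Let the *tree of player $i$* be the single-agent problem whose signals follow the conditional laws of $p_i$. A transition is sampled by determinizing, drawing uniform actions for the others, and simulating. Under $\pi_i$, the leaf has law $K^H\pi_ip_i$. Thus $\tilde U_i(\pi)$ is the expected value in this tree of the leaf reward
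$$r_i^\pi(v_i)=\mathbb E_{v_{-i}\sim\otimes_{j\ne i}p_j}\Big[\tilde u_i(v)\prod_{j\ne i}K^H\pi_j(v_j)\Big]\in[0,1].$$

**Soft sparse sampling.** Let $\tau=m^{-1/4}$. For a leaf reward $r$, define soft values by taking expectations at chance nodes and $\tau\log(\frac1K\sum_ae^{V_a/\tau})$ at decision nodes, where $V_a$ are the children's values. The *soft strategy* $\pi^r$ plays $a$ with probability proportional to $e^{V_a/\tau}$.

The value of a decision node is at least $\max_aV_a-\tau\log K$ and at most $\sum_a\pi^r(a)V_a$. Hence both the soft root value and the expected reward of $\pi^r$ are within $\tau H\log K$ of the optimum.

*Sparse values* replace each expectation by an average over $m$ independent children, and $r$ by an estimate $\hat r$. Let $\hat\pi$ be the strategy that computes fresh sparse values at each information set and plays their softmax.

**Lemma 1.** *Let $\hat r$ be $[0,1]$-valued and independent of the sampled children, with $\mathbb E|\hat r(v)-r(v)|\le C/\sqrt m$ at every leaf. Then the sparse root value estimates the optimum for $r$ with mean absolute error at most $C\tau$. Also, $\mathbb E|\hat\pi(v)-\pi^r(v)|\le C\tau$ for every view $v$.*

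*Proof.* Consider the largest mean absolute difference between sparse and soft values at a given depth. A chance layer adds at most $1/\sqrt m$ to it, and a decision layer multiplies it by at most $K$. So it is at most $C/\sqrt m$ at every depth. Softmax is $(2/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $1/(\tau\sqrt m)=\tau$. Summing over the $H$ factors of $\hat\pi(v)$ finishes the proof. ∎

**Candidates.** Draw $z^1,\dots,z^m$ independently from $\otimes_jp_j$. For bits $b=(b_j^t)\in\{0,1\}^{km}$, set
$$\hat r_i(v_i)=\min\Big\{1,\frac{K^{H(k-1)}}m\sum_t\tilde u_i(v_i,z^t_{-i})\prod_{j\ne i}b^t_j\Big\},\qquad \hat U_i=\frac{K^{Hk}}m\sum_t\tilde u_i(z^t)\prod_jb^t_j.$$
Say that $b$ is *drawn from $\pi$* if, given $z$, its bits are independent with means $\pi_j(z_j^t)$. In that case a variance bound shows that $\hat r_i(v_i)$ and $\hat U_i$ estimate $r_i^\pi(v_i)$ and $\tilde U_i(\pi)$ with mean absolute error at most $C/\sqrt m$.

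For fixed $z$, let $\pi^b$ be the profile in which each player $i$ uses $\hat\pi$ with reward $\hat r_i$. By Brouwer's theorem, there is a profile $\pi^*$ in which each $\pi_i^*$ is the soft strategy for $r_i^{\pi^*}$. It has $\operatorname{Reg}(\pi^*)\le C\tau$. The formula for $\tilde U$ gives
$$|\operatorname{Reg}(\pi)-\operatorname{Reg}(\pi^*)|\le C\sum_j\mathbb E_{p_j}|\pi_j-\pi_j^*|.$$
Drawing $b$ from $\pi^*$ and applying Lemma 1 therefore shows that $\mathbb E_z\min_b\operatorname{Reg}(\pi^b)\le C\tau$.

**Selection.** One trial for candidate $b$ draws fresh tuples $z'$ and bits $b'$ from $\pi^b$. To draw a bit, run the strategy at the $H$ information sets of the sampled view and check whether all its actions agree with that view. From $(z',b')$, form the estimates $\hat r_i'$ and $\hat U_i'$. The trial returns the sum over $i$ of the sparse root value for $\hat r_i'$ minus $\hat U_i'$.

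This output is bounded by $C$. By Lemma 1, its mean is within $C\tau$ of $\operatorname{Reg}(\pi^b)$. The sampled trees and the evaluations of $\tilde u_i$ do not depend on $b$, so the same $Cm^{H+2}$ calls serve all candidates.

Average $m^2$ independent trials. By Hoeffding's inequality, all $2^{km}$ averages are within $\tau$ of their means, except with probability at most $2^{km+1}e^{-m^{3/2}/C}$. The players run this computation with the shared seed, choose the candidate with the smallest average, and play it with private coins.

For large $m$, Markov's inequality shows that the chosen profile has $\operatorname{Reg}\le C\tau$ with probability at least $2/3$. Taking $m=\lceil(CG/\epsilon)^4\rceil$ gives the budget
$$Cm^{H+4}\le C(G/\epsilon)^{4H+16}\le\exp(CI/\epsilon).$$
This proves part 1 of Theorem 1. If $L$ is bounded, its bound can be used as $G$. ∎

### B.2 Programs as Games

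A *block* is a finite set with the uniform distribution. An *array* is a function from a block to $[-1,1]$. We write $\|z\|$ for its mean absolute value, and we sum these norms over a tuple of arrays.

A *wire* $W$ is a distribution of pairs $(s,s')$ from two blocks, with uniform marginals. It acts by $(Wz)(s)=\mathbb E[z(s')\mid s]$. This increases neither $\|\cdot\|$ nor the supremum norm.

A *program* starts from input arrays and fixed arrays. Each instruction creates a new array by applying a continuous function pointwise to finitely many arrays of the form $Wz$. Its output $\Phi(y)$ is a tuple of created arrays on the same blocks as its input $y$. Scalars are arrays on one-point blocks, so programs can average and broadcast. Other bounded ranges are handled by rescaling.

The *shape* of a program consists of its continuous functions and the pattern of which instruction reads which array. It excludes the blocks, wires and fixed arrays.

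**Lemma 2.** *For every shape and $\eta>0$, there are $\epsilon>0$ and $C$ such that every program $\Phi$ of this shape yields a two-player, one-round game with actions $\pm1$ and the following properties.*

1. *The number of signals is at most $C$ times the largest block size.*
2. *Each input position has a fixed set of signals of player 1. In an $\epsilon$-equilibrium, the mean actions over these sets form an input $y$ with $\|\Phi(y)-y\|\le\eta$.*
3. *A call depends on the wires through at most one operation: sampling a wire, possibly given one endpoint, or evaluating it at one pair.*

*Proof.* Linear combinations of clipped affine functions are uniformly dense in the continuous functions on a cube (Cybenko 1989). Approximate each instruction in this way and clip the result. By uniform continuity, we obtain a program $\Phi'$ with $\|\Phi'(y)-\Phi(y)\|\le\eta/2$ for all $y$, whose instructions have the form
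$$z=\operatorname{clip}(\Lambda_z),\qquad\Lambda_z=b_z+\sum_{\text{terms}}\gamma\,Wz'.$$
Here $b_z$ is fixed. The number of instructions and the bounds on $\gamma$ and $b_z$ depend only on the shape and $\eta$. Storing each $Wz'$ in its own array ensures that no instruction reads an array twice. Give instructions without terms a term of weight zero. Finally, add equations that set each input array equal to its output array.

Give each player a copy of every array. Player 1's equations read player 2's copies. Player 2's equations copy the corresponding arrays of player 1. Any two arrays are then joined by at most one term.

Let $\Theta$ consist of the midpoints of $q$ equal subintervals of $[-1,1]$. Chance picks a uniformly random term of the system, say $\gamma Wz'$ in the equation for $z$. It draws $(s,s')\sim W$ and independent uniform $t,t'\in\Theta$. The owner of $z$ sees $(z,s,t)$ and plays $a$. The other player sees $(z',s',t')$ and plays $a'$. Their payoffs are
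$$\frac12+\frac{a\,(n_z\gamma a'+b_z(s)-t)}{C_0}\qquad\text{and}\qquad\frac12.$$
Here $n_z$ counts the terms of $z$, and $C_0$ keeps the payoffs in $[0,1]$. A pair of signals determines the term, and the marginal signal laws do not depend on the wires. This gives properties 1 and 3.

Fix an $\epsilon$-equilibrium. Let $\bar a_z(s,t)$ be the mean action at $(z,s,t)$, and set $z(s)=\mathbb E_t\bar a_z(s,t)$. Up to an additive constant, a player's payoff is a sum over its arrays of fixed positive multiples of $\mathbb E_{s,t}[\bar a_z(\Lambda_z-t)]$. Comparing with the best response gives
$$\mathbb E_{s,t}\big[|\Lambda_z-t|\cdot|\bar a_z-\operatorname{sign}(\Lambda_z-t)|\big]\le C_1\epsilon,$$
with $C_1$ independent of $q$.

At most one threshold is closer than $1/q$ to $\Lambda_z(s)$. Also, $\mathbb E_t\operatorname{sign}(\Lambda_z-t)$ is within $2/q$ of $\operatorname{clip}\Lambda_z$. Hence
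$$\|z-\operatorname{clip}\Lambda_z\|\le4/q+C_1q\epsilon.$$
The instructions are Lipschitz in $\|\cdot\|$. Induction over them gives $\|\Phi'(y)-y\|\le C_2(4/q+C_1q\epsilon)$, where $y$ is player 1's copy of the input and $C_2$ is independent of $q$. Choose $q$ large and then $\epsilon$ small. ∎

### B.3 A Chain of Keys

**The clock.** Let $J=\{0,\dots,\ell\}$, $\Omega=\{\pm1\}^J$ and $\chi_j(r)=r_j$. Products in $\Omega$ are coordinatewise. For an array $f$ on $\Omega$, set
$$\bar f(r)=\operatorname{clip}\big(2\,\mathbb E_{r'}f(r')f(rr')\big),\qquad\beta(f)=-3\,\mathbb E f(r)f(\tilde r),$$
where $\tilde r$ flips each coordinate of $r$ independently with probability $2/3$. If $f$ is within $1/4$ of $\chi_j$ or of $-\chi_j$, then $\bar f=\chi_j$ exactly.

We use the theorem of Friedgut, Kalai, and Naor (2002). It states that a $\pm1$-valued function with degree-one Fourier weight at least $1-t$ differs from some $\pm\chi_j$ on an $O(t)$ fraction of the cube, with an absolute constant.

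If $f$ has degree-one weight $w_1$, then
$$\beta(f)=-3\sum_{E\subseteq J}(-1/3)^{|E|}\hat f(E)^2\le w_1+(1-w_1)/9.$$
So $\beta(f)>1-2h$ implies $\mathbb Ef^2\ge w_1>1-3h$, and $f$ is within $\sqrt{3h}$ of its sign in $L^2$. Applying the theorem to that sign gives an absolute $h>0$ such that
$$\beta(f)>1-2h\quad\Longrightarrow\quad\bar f=\chi_j\text{ for some }j.\tag{1}$$

**Parameters.** Fix a multiple $d\ge12$ of $4$, and set
$$\rho=\min\Big\{\frac h6,\frac1{16(d+1)}\Big\},\qquad\eta=\frac\rho{20}.$$
Let $D$ be a large constant depending on $d$, and let $N$ be large. Put $M=N^{1-8/d}$. Let $\ell$ be the least even integer with $(d/6)^{\ell-2}\ge N$. Then
$$|\Omega|\le32N^{\delta'},\qquad\delta'=1/\log_2(d/6)\le1.$$

**Keys and hints.** The keys $\sigma_j$ lie in $\{\pm1\}^N$. Set $\sigma_0=\sigma_1\equiv1$, and draw $\sigma_2,\dots,\sigma_\ell$ independently and uniformly. The $j$-th codeword is $c_j=(\chi_j,\sigma_j)$.

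Draw independent uniform permutations $\phi_{\kappa,\mu,i}$ of $[N]$, for $\kappa\in\{-1,0,1\}$, $\mu\in[D]$ and $i\in[d]$. A *hint* is a triple $e=(\kappa,\mu,s)$. Its *head* is $s$, and its *tail entries* are $e_i=\phi_{\kappa,\mu,i}(s)$. Its *label* $w(e)\in\Omega$ has coordinates
$$w_j(e)=\sigma_{j+\kappa}(s)\prod_{i=1}^d\sigma_j(e_i)\quad\text{if }j+\kappa\in J,$$
and $w_j(e)=1$ otherwise.

**Lemma 3.** *Fix $P\subseteq[N]$ with $|P|\le M$. With probability $1-O(1/N)$, the permutations have both of the following properties.*

1. *(Mixing): For all $\kappa$ and $x\in[-1,1]^N$,*
$$\mathbb E_s\Big|\mathbb E_\mu\prod_ix(e_i)-(\mathbb Ex)^d\Big|\le\eta/2.$$
2. *(Secrecy): For every set $F$ of at most $M$ hints, $\sigma_\ell|_P$ is independent of the labels of $F$.*

*Proof.* For mixing, consider the multilinear form
$$\Delta(x_0,\dots,x_d)=\mathbb E_{s,\mu}\,x_0(s)\prod_{i=1}^dx_i(e_i)-\prod_{i=0}^d\mathbb Ex_i.$$
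For fixed sign vectors, it has mean zero. A transposition in one permutation changes it by at most $4/(DN)$. Exposing the $dDN$ permutation values in turn, Azuma's inequality gives
$$\mathbb P(\Delta>\eta/2)\le\exp\big(-\eta^2DN/(128d)\big).$$
For large $D$, a union bound over the $3\cdot2^{(d+1)N}$ choices leaves an exponentially small probability. Multilinearity extends the bound to all vectors in $[-1,1]^N$. Take $x_1=\dots=x_d=x$, and let $x_0$ be the sign of the difference in the claim.

For secrecy, expose the tail entries of a set of $g\le M$ hints in turn. Call an entry bad if it lies in $P$ or repeats an earlier entry. Its conditional probability of being bad is at most $(d+1)M/(N-M)\le2(d+1)N^{-8/d}$. The probability that some nonempty set has at least $dg/4$ bad entries is therefore at most
$$\sum_{g\ge1}(3DN)^g\,2^{dg}\,\big(2(d+1)N^{-8/d}\big)^{dg/4}=O(1/N).$$
Otherwise, every such set has at least $dg/2$ points outside $P$ that occur exactly once in its tails.

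Labels are parities of uniform key bits. If secrecy fails, linear algebra over $\mathbb F_2$ gives an identity
$$\prod_{s\in P'}\sigma_\ell(s)=\prod_j\prod_{e\in F_j}w_j(e),\qquad\emptyset\ne P'\subseteq P,\quad F_j\subseteq F,$$
where we use only coordinates with $j+\kappa\in J$. Put $F_{\ell+1}=\emptyset$.

Let $j\ge2$. A bit $\sigma_j(s)$ with $s\notin P$ that occurs exactly once in the tails of $F_j$ must be cancelled by a head. Hence
$$\tfrac d2|F_j|\le|F_{j-1}|+|F_j|+|F_{j+1}|.$$
It follows that $\max_{i\ge j}|F_i|\le(6/d)\max_{i\ge j-1}|F_i|$. Thus $|F_{\ell-1}|$ and $|F_\ell|$ are at most $(6/d)^{\ell-2}M<1$. The right side of the identity then contains no bit of $\sigma_\ell$, a contradiction. ∎

**The decoder.** A *register* $y=(f,x)$ consists of arrays on $\Omega$ and $[N]$. For $w\in\Omega$, write $f\langle w\rangle=\mathbb E_r\bar f(r)\bar f(rw)$. This equals $w_j$ when $\bar f=\chi_j$. Define
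$$X_\kappa(s)=\mathbb E_\mu\,f\langle w(e)\rangle\prod_ix(e_i),\qquad R_\kappa y=\big(\bar f\circ\operatorname{shift}_\kappa,\ \operatorname{clip}(2X_\kappa)\big),$$
where $(\operatorname{shift}_\kappa r)_j=r_{j+\kappa}$ with cyclic indices. For $J'\subseteq J$, let $w^{J'}$ be $+1$ on $J'$ and $-1$ elsewhere, and define
$$Q_{J'}(y)=[\beta(f)]_{1-2h}^{1-h}\cdot[\mathbb E\,xX_0]_{3/4}^{7/8}\cdot\frac{1+f\langle w^{J'}\rangle}2.$$
Say that $y$ *decodes to $j$* if $\bar f=\chi_j$ and $(\mathbb E\,\sigma_jx)^d\ge1/2$.

**Lemma 4.** *Assume mixing.*

1. *If $y$ decodes to $j$ and $j+\kappa\in J$, then $\|R_\kappa y-c_{j+\kappa}\|\le\eta$.*
2. *If $Q_{J'}(y)>0$, then $y$ decodes to some $j\in J'$.*
3. *If $\|y-c_j\|\le\rho$, then $y$ decodes to $j$ and $Q_{J'}(y)=\mathbf 1\{j\in J'\}$.*

*Proof.* Suppose $\bar f=\chi_j$, and let $\alpha=\mathbb E\,\sigma_jx$. Mixing, applied to $\sigma_jx$, gives $\|X_\kappa-\alpha^d\sigma_{j+\kappa}\|\le\eta/2$. This proves part 1. It also shows that $|\mathbb E\,xX_0-\alpha^{d+1}|\le\eta/2$.

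For part 2, (1) gives $\bar f=\chi_j$. The second factor of $Q_{J'}$ then gives $\alpha^d\ge\alpha^{d+1}>1/2$, and the third gives $j\in J'$.

For part 3, we have $\bar f=\chi_j$, $\beta(f)\ge1-6\rho\ge1-h$, and $\alpha^{d+1}\ge1-(d+1)\rho\ge15/16$. ∎

All these maps are programs whose shapes depend only on $d$. Apart from scalars, they use the blocks $\Omega$, $\Omega^2$, $[N]$, $[D]\times[N]$ and $[D]\times[N]\times\Omega$. The keys enter only through the wires that join $(e,r)$ to $rw(e)$.

**Every operation on such a wire reads just one label.** This is clear when $(e,r)$ is given or is sampled first. When the other endpoint $r'$ is given, draw $e$ uniformly and set $r=r'w(e)$.

### B.4 Forcing the Last Key

The input of our program is a pair of registers $Y=(A,B)$ and a point $\theta=a+\mathrm ib$ with $a,b\in[-6,6]$. The point is stored as $(a/6,b/6)$. Moving $\theta$ around the origin will advance the registers along the chain, starting from the known pair $Y_0=(c_1,c_0)$.

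**Register update.** Set $\xi=[b]_2^3$, $\zeta=[a]_{-1}^1$ and $\omega=1-[|\theta|]_1^2$. Define
$$\Psi_A=\big(R_0A,\ \xi R_1A+(1-\xi)R_{-1}A\big),\qquad\Psi_B=\big(\xi R_{-1}B+(1-\xi)R_1B,\ R_0B\big),$$
$$Y^+=\omega Y_0+(1-\omega)\big(\zeta\Psi_A+(1-\zeta)\Psi_B\big).$$

**Three planar fields.** Define an inward field and a twisted field by
$$g_{\rm in}=-\theta/\max(1,|\theta|),\qquad g_{\rm tw}=g_{\rm in}\exp\big(2\pi\mathrm i\,[|\theta|]_4^5\big).$$
The third field, used at the start of the chain, is $g_{\rm st}=-e^{\mathrm i\psi}$. We specify the real function $\psi$ on two closed sets.

- On $\{1\le b\le2\}$, let $\psi=\arg\theta+2\pi[|\theta|]_4^5\,\mathbf 1\{a>0\}$, with $\arg\theta\in(0,\pi)$.
- On $\{b\le2,\ |\theta|\ge5\}$, let $\psi=\arg\theta\in(\pi/2,5\pi/2)$.

Both definitions are continuous, and they agree on the overlap. Extend $\psi$ continuously to the square by Tietze's theorem. Then $|g_{\rm st}|=1$ everywhere, and
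$$g_{\rm st}=\zeta g_{\rm tw}+(1-\zeta)g_{\rm in}\qquad\text{for }1\le b\le2.\tag{2}$$
For $|a|\ge1$, this is the definition. For $|a|<1$, we have $|\theta|<4$, so all three fields agree.

**Point update.** Let $\operatorname{near}(Z)=1-[\|Y-Z\|]_{\rho/4}^{\rho/2}$, and set
$$\lambda_A=Q_{\{1,3,\dots,\ell-1\}}(A)\operatorname{near}(\Psi_A),\qquad\lambda_B=Q_{\{2,4,\dots,\ell-2\}}(B)\operatorname{near}(\Psi_B),$$
$$\lambda=\zeta\lambda_A+(1-\zeta)\lambda_B,\qquad\nu=\operatorname{near}(Y_0)\,(1-[b]_1^2),$$
$$\theta^+=\theta+\nu g_{\rm st}+(1-\nu)\big(\lambda g_{\rm tw}+(1-\lambda)g_{\rm in}\big).$$
The step has length at most $1$, and it equals $g_{\rm in}$ when $|\theta|\ge5$. So $\theta^+$ stays in the square. Thus $\Phi(Y,\theta)=(Y^+,\theta^+)$ is a program whose shape depends only on $d$.

**Lemma 5.** *Assume mixing. If $\|Y^+-Y\|\le\eta$ and $|\theta^+-\theta|<1$, then $\|B-c_\ell\|\le\rho$.*

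*Proof.* Assume $\|Y^+-Y\|\le\eta$ and $\|B-c_\ell\|>\rho$. We show that $|\theta^+-\theta|=1$. We use Lemma 4 and $5\eta=\rho/4$ throughout.

*Case $\nu>0$.* Here $\xi=0$ and $\|Y-Y_0\|<\rho/2$. So $A$ decodes to $1$, $B$ decodes to $0$, and both $\Psi_A$ and $\Psi_B$ are within $2\eta$ of $Y_0$. Consequently $\|Y-Y_0\|\le3\eta$. This gives $\operatorname{near}(Y_0)=1$, $\lambda_A=1$ and $\lambda_B=0$, so $\lambda=\zeta$. If $b\le1$, then $\nu=1$ and the step is $g_{\rm st}$. If $1<b<2$, the step is $g_{\rm st}$ by (2).

*Case $\nu=0$.* We have $|\theta|>1$, since otherwise $Y^+=Y_0$ and $\nu=1$. So $g_{\rm in}$ and $g_{\rm tw}$ are unit vectors. They agree for $|\theta|\le4$. It remains to show that $\lambda\in\{0,1\}$ when $|\theta|>4$. In that region, $\omega=0$.

Suppose $\zeta\lambda_A>0$. Then $A$ decodes to an odd $j$, and $\Psi_A$ is within $2\eta$ of
$$Z=\big(c_j,\ \xi c_{j+1}+(1-\xi)c_{j-1}\big).$$
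Also $\|Y-Z\|\le\rho/2+2\eta\le\rho$. There are two possibilities.

- If $\zeta=1$, then $Y^+=\Psi_A$. So $\|Y-Z\|\le3\eta$ and $\lambda=\lambda_A=1$.
- If $0<\zeta<1$, then $|a|<1$ and $|b|>3$, so $\xi\in\{0,1\}$. Thus $Z=(c_j,c_{j'})$ with $j'=j\pm1$, and $B$ decodes to $j'$. Hence $\Psi_B$ is also within $2\eta$ of $Z$, and $\|Y-Z\|\le3\eta$. Our assumption excludes $j'=\ell$. If $j'=0$, then $Z=Y_0$ and $b<-3$, which would give $\nu=1$. So $2\le j'\le\ell-2$, and $\lambda_A=\lambda_B=1$.

Suppose instead that $(1-\zeta)\lambda_B>0$. Then $B$ decodes to an even $j$ with $2\le j\le\ell-2$. The same argument applies with the registers exchanged and $Z=(\xi c_{j-1}+(1-\xi)c_{j+1},\,c_j)$. No exceptional index arises, because $\lambda_A$ accepts both $j-1$ and $j+1$.

Therefore $\lambda>0$ implies $\lambda=1$. ∎

### B.5 Combining the Results

**Proof of Theorem 2.** Choose $d$ with $(1-8/d)/(1+\delta')>1-\delta$. Apply Lemma 2 to $\Phi$ with tolerance $\eta$. This gives an $\epsilon$ that depends only on $\delta$, and a random game with at most $CN^{1+\delta'}$ information sets. Every simulator call reads at most one label.

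Under mixing, every $\epsilon$-equilibrium gives $\|Y^+-Y\|\le\eta$ and $|\theta^+-\theta|\le6\eta<1$. By Lemma 5, it has $\|B-c_\ell\|\le\rho$.

Take the largest $N$ with $CN^{1+\delta'}\le n$. Suppose that a sound procedure has $(S+1)(T+1)<n^{1-\delta}$. For large $n$, this implies $8(S+3)(T+1)\le M$.

Draw a uniformly random set $P\subseteq[N]$ of size $8(S+3)$. For each $s\in P$, run player 1's procedure at a uniformly random signal attached to position $s$ of the key array of $B$. Use the same seed and blueprint in all runs. Treat the action as a guess for $\sigma_\ell(s)$, and let $\mathcal E$ be the event that fewer than a quarter of the guesses are wrong.

If mixing holds and the profile is an $\epsilon$-equilibrium, the expected fraction of wrong guesses is at most $\rho/2$. Markov's inequality gives
$$\mathbb P(\mathcal E)\ge(2/3-o(1))(1-2\rho)>1/2.$$

For the opposite bound, fix $P$, permutations with the secrecy property, the seed and all other coins. Also fix an arbitrary $S$-bit string in place of the blueprint, and stop each run after $T$ calls. Together the runs read at most $M$ labels. Each possible transcript is an event determined by the labels of a fixed set of at most $M$ hints. By secrecy, the guesses are independent of the uniform vector $\sigma_\ell|_P$.

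Hoeffding's inequality bounds the probability of $\mathcal E$ for this string by $e^{-|P|/8}=e^{-(S+3)}$. A union bound over all strings gives
$$\mathbb P(\mathcal E)\le2^Se^{-(S+3)}+O(1/N)<1/2,$$
a contradiction. ∎

**Proof of Theorem 1.** Part 1 was proved in B.1. For part 2, let $\epsilon_1$ be the accuracy in Theorem 2 for $\delta=1/2$. Set $q=\epsilon/\epsilon_1$ and $n=\lfloor e^{I/(4q)}\rfloor$. For small $\epsilon_0$, we have $q\le1$ and $n$ is large.

Given a game as in Theorem 2, play it with probability $q$. Otherwise, give both players a special signal and constant payoffs. The total correlation is at most the entropy of player 1's signal, which is at most $\log2+q\log n\le I$.

Regrets are multiplied by $q$, so an $\epsilon$-equilibrium of the new game is an $\epsilon_1$-equilibrium of the original. Each call to the new game needs at most one call to the original. Theorem 2 gives $T+1\ge\sqrt n$, and hence $T\ge\exp(cI/\epsilon)$.

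For larger $k,K,H$, add passive players, duplicate actions, and rounds with constant signals and no effect on payoffs. These change neither the regrets nor the total correlation. ∎

**Proof of Corollary 3.** Use $\Omega=\{\pm1\}^{\mathbb Z}$ with the product measure. Remove the keys, the arrays $X_\kappa$ and the second factor of $Q_{J'}$. Thus $c_j=\chi_j$, and decoding to $j$ means $\bar f=\chi_j$.

Implication (1) still holds, after decreasing $h$ if necessary, because measurable functions are approximated in $L^2$ by functions of finitely many coordinates. So Lemma 4 holds as well. Let $\lambda_A$ accept all positive odd indices and $\lambda_B$ all positive even indices.

The proof of Lemma 5 used its assumption on $c_\ell$ only to exclude the last index, and there is now no last index. Hence no measurable input $y$ satisfies $\|\Phi(y)-y\|\le\eta$. The construction in Lemma 2 applies unchanged when blocks are standard probability spaces and wires are couplings. Any measurable $\epsilon$-equilibrium of the resulting game would supply such an input, so none exists. ∎
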